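# ON THE EXISTENCE OF PROPER BAYES MINIMAX ESTIMATORS OF A NORMAL MEAN IN THREE DIMENSIONS FOR SOME PARTLY KNOWN COVARIANCE STRUCTURES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X\sim N_p(\theta,\Sigma)$ be observed together with an independent residual vector $U\sim N(0,\Gamma)$. The pair $(\Sigma,\Gamma)$ is known only to belong to a given set $\mathcal C$ of pairs of positive definite matrices. We wish to estimate $\theta\in R^p$ under the usual invariant loss
$$(\delta-\theta)'\Sigma^{-1}(\delta-\theta).\tag{1}$$
The estimator $X$ has constant risk $p$ and is minimax for each fixed pair. Hence an estimator is minimax if and only if its risk never exceeds $p$. We assume throughout that the matrices $\Sigma$ are bounded below by a positive multiple of $I$. This excludes a degenerate situation in which $\Sigma^{-1}$ has infinite posterior mean and $X$ is itself Bayes.

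For known covariance, Strawderman [8] found proper Bayes minimax estimators when $p\ge5$. In [9] he showed that no spherically symmetric ones exist when $p\le4$, and Brown [3] removed the assumption of symmetry. The case of a partly unknown covariance structure was left open in [9].

Later constructions of proper Bayes minimax estimators have also required $p\ge5$. They include those of Strawderman [10] for an unknown common variance, of Fourdrinier, Strawderman and Wells [4], and of Bhagwat, Strawderman and George [2]. In three and four dimensions, the minimax estimators of Lin and Tsai [5] for unknown covariance, and the admissible minimax estimators of Maruyama and Strawderman [6] for unknown scale, come from improper priors.

We show here that five dimensions are not needed in general. For every $p\ge3$ we construct a countable set $\mathcal C$ of pairs of diagonal matrices, and a proper prior, whose Bayes estimator has risk less than $p$ at every parameter point. Very little doubt about the covariance is required. The prior probability that $\Sigma=I$ can be made arbitrarily close to one, and $U$ can be made to identify $\Sigma$ with arbitrarily small probability of error. The set $\mathcal C$ is designed for the purpose and is not bounded above. For $p\le2$ no set $\mathcal C$ admits a proper Bayes minimax estimator, so three is the smallest possible dimension.

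Section 2 gives a condition on $\mathcal C$ under which the nonexistence theorem survives, for all priors. Section 3 describes the model, the prior and the estimator. Section 4 contains the moment estimates from which the main result is derived in Section 5.

## 2. The case of a nearly least covariance matrix

For a proper prior, let $f(x\mid u)$ be the conditional density of $X$ given $U=u$, and let $\hat\Omega=E(\Sigma^{-1}\mid X,U)$. The Bayes risk is at most $p$. Minimizing the posterior expected loss, we find that the Bayes estimator is
$$\delta=X+g,\qquad g=\hat\Omega^{-1}E\{\Sigma^{-1}(\theta-X)\mid X,U\}=\hat\Omega^{-1}\nabla_x\log f(X\mid U).\tag{2}$$
It is unique up to Lebesgue null sets, and is therefore admissible.

Suppose that some $(\Sigma_0,\Gamma_0)\in\mathcal C$ and some constant $L$ satisfy
$$\Sigma^{-1}\le L\Sigma_0^{-1}\ \text{ for all }(\Sigma,\Gamma)\in\mathcal C,\qquad 2(p-2)L\le p,\tag{3}$$
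and that $\delta$ is minimax. We obtain a contradiction by applying the two devices of [9], a bound on the bias and Jensen's inequality, to spherical averages. We may take $\Sigma_0=I$. All expectations $E_\theta$ are computed at $(\theta,I,\Gamma_0)$.

Let $b(\theta)=E_\theta g$. Minimaxity says that $E_\theta|g|^2+2\operatorname{div}b\le0$. Let $s(r)$ and $\varphi(r)$ be the averages of $r^2E_\theta|g|^2$ and $-\theta'b(\theta)$ over the sphere $|\theta|=r$. Put $\lambda=p/L\ge2(p-2)$. The divergence theorem gives $\varphi\ge0$. Together with the Schwarz inequality it also gives
$$\varphi^2\le s\le2(p-2)\varphi+2r\varphi'\le\lambda\varphi+2r\varphi'.\tag{4}$$
If $\varphi$ ever exceeded $\lambda$, the inequality $2r\varphi'\ge\varphi(\varphi-\lambda)$ would make it infinite at a finite radius. Hence $0\le\varphi\le\lambda$.

Next let $W(\theta)=E_\theta\log f(X\mid U)$. This is finite. Indeed, $f$ is bounded. Restricting the prior to a compact set of positive mass shows that $\log f\ge-C(1+|x|^2+|u|^2)-q(u)$, where $q$ is the marginal density of $U$, and $E_\theta q(U)<\infty$.

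By (2) and (3), $|\nabla W|=|E_\theta\hat\Omega g|\le L(E_\theta|g|^2)^{1/2}$. The spherical average $\overline W$ therefore satisfies
$$-r\overline W'\le L\sqrt s\le L\left(\frac{s}{2\lambda}+\frac\lambda2\right)\le p+\frac L\lambda\,r\varphi'.$$
Thus $\overline W(r)\ge\overline W(1)-p\log r-L$ for $r\ge1$, and Jensen's inequality on spheres gives $\int e^Wd\theta=\infty$. But Jensen's inequality also gives $\int e^Wd\theta\le\int E_\theta f(X\mid U)\,d\theta=1$. This proves the following theorem.

**THEOREM 1.** *If (3) holds, no proper Bayes estimator is minimax. In particular this is so when $p\le2$ and the matrices $\Sigma$ are bounded below by a positive multiple of $I$.*

For $p=3$ the theorem applies whenever the matrices $\Sigma$ are multiples of one matrix and are bounded below. A three dimensional example must therefore use covariance matrices of different shapes.

## 3. A family of covariance matrices and a hierarchical prior

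From now on $p\ge3$. The construction rests on the factor $\hat\Omega^{-1}$ in (2). A covariance matrix of small posterior probability can dominate a diagonal entry of $\hat\Omega$ if its variance in that coordinate is small enough. It then damps the excessive shrinkage that a proper prior would otherwise produce.

When this matrix is the true one, occasional shrinkage in its precise coordinates is costly. The cost is recovered by shrinking in two other coordinates, where its variances are large. That shrinkage is damped in turn by further matrices. We must show that the resulting infinite chain can have finite prior mass.

Let $\Lambda=1.53$ if $p=3$, and $\Lambda=1+1/p$ if $p\ge4$. Write $\kappa=1-\beta(\Lambda-1)$, and fix $\beta>p/2$ and $0<\rho<1$ so that
$$\kappa>0,\qquad\Lambda^2<2+\kappa(2\Lambda-1),\qquad\beta\Lambda^{p/2-1-\beta}<(p-2)\rho.\tag{5}$$
This is possible because the inequalities hold at $\beta=p/2$, $\rho=1$. For $p=3$ they then read $0.205>0$, $2.3409<2.4223$ and $1.5/1.53<1$. For $p\ge4$ we have $\kappa=1/2$, $\Lambda^2<2$ and $p/(2\Lambda)<p-2$.

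Put $d=\rho\Lambda^{-p/2-1}$, and for $t\ge0$ define
$$m(t)=\int_0^T\xi^{\beta-1}e^{-\xi(1+t)}\,d\xi,\qquad\Psi(t)=\frac{-2m'(t)}{d\,m(t/\Lambda)}.\tag{6}$$

**LEMMA 1.** *If $T$ is large enough, there are $c>0$ and $\vartheta<1$ such that for all $t\ge0$,*
$$\Psi(t)\ge\frac c{1+t},\qquad(t\Psi(t))'\ge\frac c{(1+t)^2},\qquad t\,\Psi(\Lambda t)^2\le2(p-2)\vartheta\,\Psi(t).\tag{7}$$

PROOF. First let $T=\infty$. Then $t\Psi(t)=BF(t)$, where
$$B=\frac{2\beta\Lambda^{-\beta}}d,\qquad F(t)=\frac{t(\Lambda+t)^\beta}{(1+t)^{\beta+1}},\qquad\ell(t):=\frac{tF'(t)}{F(t)}=\frac{\Lambda+\kappa t}{(1+t)(\Lambda+t)}.$$
Since $(t\Psi)'=\ell\Psi$ and $\kappa>0$, the first two inequalities in (7) hold.

The inequality $\ell(t/\Lambda)\le2\ell(t)$ is equivalent to
$$\Lambda(\Lambda^2+\kappa t)(1+t)\le2(\Lambda+\kappa t)(\Lambda^2+t).$$
This holds coefficient by coefficient, by $\Lambda<2$ and the second inequality in (5). Since $-\log F(t)=\int_t^\infty\ell(v)\,dv/v$, it follows that $F(\Lambda t)^2\le F(t)$. Hence $t\Psi(\Lambda t)^2\le B\Lambda^{-2}\Psi(t)$. The last inequality in (5) says that $B\Lambda^{-2}<2(p-2)$.

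Passing to finite $T$ multiplies $\Psi$ by
$$R(t)=\frac{G_{\beta+1}(T(1+t))}{G_\beta(T(1+t/\Lambda))},$$
where $G_\beta$ is the gamma distribution function with shape $\beta$. As $T\to\infty$, we have $R\to1$ and $(1+t)^2R'\to0$ uniformly in $t$. Since $F\le1$, all three inequalities persist for large $T$. ∎

Fix such a $T$, and a number $M\ge1$. The one remaining parameter $\gamma$ will be taken large. Put
$$\varepsilon=\gamma^{-2p},\qquad\tau=\frac{\varepsilon^3}{2T},\qquad\nu=M\gamma^{2-p}.$$

The elements of $\mathcal C$ are indexed by *states* $(k,P)$, and we call $k$ the *level*. The *ordinary* states have $k=0,1,2,\dots$, with $P$ any two element subset of $\{1,\dots,p\}$. There is also one *special* state, with $k=-1$ and $P=\{1,\dots,p\}$. In state $(k,P)$, the vectors $X$ and $U$ each have $p$ independent coordinates, with
$$(\operatorname{Var}X_i,\ \operatorname{Var}U_i)=\begin{cases}\big(\Lambda^k/(2T),\ \gamma^{4k+2}\big)&\text{if }i\in P,\\ \big(\varepsilon^3\Lambda^k/(2T),\ \gamma^{4k}\big)&\text{if }i\notin P.\end{cases}\tag{8}$$
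Thus $\operatorname{Var}X_i=\tau\Lambda^k/\omega_{iP}$, where $\omega_{iP}=\varepsilon^3$ for $i\in P$ and $\omega_{iP}=1$ for $i\notin P$. Denote the two covariance matrices by $\Sigma_{kP}$ and $\Gamma_{kP}$.

The prior has three stages.

1. The state is chosen with probability proportional to $\rho^k$ if it is ordinary, and to $M\rho^{-1}$ if it is special.
2. Independently, $\xi$ has density proportional to $\xi^{\beta-p/2-1}e^{-\xi}$ on $(0,T)$.
3. Given these, $\theta$ is normal with mean zero and covariance matrix $(\Lambda^k/2\xi)I-\Sigma_{kP}$.

The prior is proper because $\rho<1$ and $\beta>p/2$. Within each state it is a hierarchical prior of the kind introduced in [8], in the form used by Berger [1].

Let $e_{kP}(u)=\exp\{-\frac12u'\Gamma_{kP}^{-1}u\}$. Put $w_{kP}=\varepsilon^ke_{kP}$ for an ordinary state, and $w_{kP}=\nu\varepsilon^ke_{kP}$ for the special state. The joint density of the state, $X$ and $U$ is proportional to
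$$\rho^k\Lambda^{-kp/2}\,m(|x|^2/\Lambda^k)\,w_{kP}(u).$$
By (2), the Bayes estimator has coordinates
$$\delta_i=\{1-\tau\psi_i(|X|^2,U)\}X_i,\qquad\psi_i(t,u)=\frac{-2\sum d^k\,m'(t/\Lambda^k)\,w_{kP}(u)}{\sum d^k\,\omega_{iP}\,m(t/\Lambda^k)\,w_{kP}(u)},\tag{9}$$
where the sums extend over all states.

## 4. The moments of the shrinkage factors

Suppose the true state is $(k_0,Q)$. Divide $X$ and $\theta$ by $\Lambda^{k_0/2}$, divide $U$ by $\gamma^{2k_0}$, and replace $k$ by $k-k_0$. The loss and the formulas (8) and (9) are unchanged. We may therefore assume that the true state is $(0,Q)$, that the special state has some level $k_*\le0$, and that the ordinary states fill all levels above $k_*$.

In this section $E$ denotes expectation over $U$. The positive constants $c$ and $C$ do not depend on $\gamma$, $t$, $k$ or $k_*$. All limits are taken as $\gamma\to\infty$ and are uniform in $t$ and $k_*$.

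For functions of $t\ge0$ we use the submultiplicative norm
$$\|\phi\|=\sup_t\,\{|\phi(t)|+(1+t)^2|\phi'(t)|\}.$$
Let $J=(p-1)(p-2)/2$, which is the number of two element sets omitting a given index. Put $K=2^{-p/2}/J$ and $h_i=(1+t)\psi_i$.

**LEMMA 2.** (a) *If the true state is ordinary and $i\in Q$, then*
$$\|\varepsilon Eh_i-K(1+t)\Psi\|\to0,\qquad E(\varepsilon h_i)^2\le C.\tag{10}$$
*If the true state is special, (10) holds for every $i$ with $\varepsilon/\nu$ in place of $\varepsilon$.*

(b) *If the true state is ordinary and $i\notin Q$, then for large $\gamma$,*
$$Eh_i\ge c,\qquad\|Eh_i\|\le C\varepsilon^{-1/2},\qquad\varepsilon Eh_i^2\le\frac{2K}{p-2}(1+t)^2\Psi(\Lambda t)^2+o(1).\tag{11}$$

PROOF. Write $h_i=N/D_i$, where
$$N=\sum a_kw_{kP},\qquad D_i=\sum b_k\omega_{iP}w_{kP},$$
$$a_k=-2d^k(1+t)^{\beta+1}m'(t/\Lambda^k),\qquad b_k=d^k(1+t)^\beta m(t/\Lambda^k).$$
The function $b_k$ is a constant multiple of
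$$d^k\left(\frac{1+t}{1+t/\Lambda^k}\right)^\beta G_\beta\big(T(1+t/\Lambda^k)\big),$$
and $a_k$ has the same form with $\beta+1$ in place of $\beta$. From this and (6),
$$\|a_k\|,\ \|b_k\|,\ \|1/a_k\|,\ \|1/b_k\|\le C^{1+|k|},\qquad\frac{a_k}{b_{k+1}}=(1+t)\Psi(t/\Lambda^k).\tag{12}$$
In particular both series converge in norm when $\gamma$ is large.

Every standard deviation of $U$ at level $k+1$ is at least $\gamma$ times every one at level $k$. With $\alpha=1-\gamma^{-2}$, this gives $e_{k+1,P'}\ge e_{kP}^{1-\alpha}$ for all $P$ and $P'$. Keeping only level $k+1$ in the sums, we obtain for every state $(k,P)$
$$N\ge a_{k+1}\varepsilon^{k+1}e_{kP}^{1-\alpha},\qquad D_i\ge Jb_{k+1}\varepsilon^{k+1}e_{kP}^{1-\alpha}.\tag{13}$$
Write $U=\Gamma_{0Q}^{1/2}Z$ with $Z$ standard normal, and let $V=\exp\{|Z|^2/(2\gamma^2)\}$. Then $EV^4\le C$ for large $\gamma$. Applied to $(0,Q)$, (13) gives $N,D_i\ge c\varepsilon/V$.

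Negative levels occur only when the true state is ordinary. In that case the density of $U$ is at most $(2\pi)^{-p/2}\gamma^{-2}$. Hence, for $k\le-1$, $a>0$, and any subset $P$ (with $\Gamma_{kP}$ defined by (8)),
$$Ee_{kP}^a\le a^{-p/2}\gamma^{|P|-2}\varepsilon^{|k|}.\tag{14}$$

*Step 1: the derivative.* By (12), $(1+t)^2|h_i'/h_i|$ is at most the sum over states of $C^{1+|k|}$ times the fractions of $N$ and of $D_i$ contributed by that state. We bound these fractions as follows.

- For $k=0,1$ they are at most $1$.
- For $k\ge2$ they are at most $C^k\varepsilon^{k-1}V$.
- For $k\le-1$ they are at most $\min(1,C^{|k|}\varepsilon^{-1}e_{kP}^\alpha)$, by (13). For the special state the second entry has an additional factor $\nu$.

Since $\min(1,x)^4\le x^{1/2}$ and $\nu^{1/2}\gamma^{p-2}\le C\varepsilon^{-1/4}$, (14) shows that the last bound has fourth moment at most $C^{|k|}\varepsilon^{|k|-3/4}$. By Minkowski's inequality there is a random variable $H$ with
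$$\|h_i\|\le H\sup_th_i,\qquad EH^4\le C.\tag{15}$$

*Step 2: the size of $h_i$.* Let $A_{kP}=a_kw_{kP}/D_i$, so that $h_i=\sum A_{kP}$. By (13),
$$A_{kP}\le C^k\varepsilon^{k-1}V\quad(k\ge1),\qquad A_{kP}\le\frac{a_k}{Jb_{k+1}}\,\frac{e_{kP}^\alpha}\varepsilon\quad(k\le0).\tag{16}$$
For the special state the second bound has an additional factor $\nu$.

If the true state is ordinary, (12), (14) and (16) show that $\varepsilon\sup_th_i$ has bounded fourth moment. If it is special, the same holds for $(\varepsilon/\nu)\sup_th_i$, since $\varepsilon/\nu\to0$. This gives the second assertion in (10). By (15) it also shows that $\varepsilon\|h_i\|$, respectively $(\varepsilon/\nu)\|h_i\|$, has bounded second moment.

*Step 3: the limit.* Let the true state be ordinary, and fix $Z$ with no zero coordinate. For $k\le-1$ we have $e_{kP}\le\exp\{-\gamma^{2|k|}|Z|^2/2\}$. For $P\ne Q$ we have $e_{0P}\le\exp\{-\gamma^2\min_jZ_j^2/2\}$. Together these states contribute $o(\varepsilon)$ in norm to $N$ and $D_i$. The levels $k\ge2$ contribute $O(\varepsilon^2)$, and $e_{1P}\to1$. Therefore, in norm,
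$$N\to a_0e^{-|Z|^2/2},\qquad D_i/\varepsilon\to Jb_1\ \ (i\in Q),\qquad D_i\to b_0e^{-|Z|^2/2}\ \ (i\notin Q).$$

For $i\in Q$ it follows from (12) that $\varepsilon h_i\to J^{-1}(1+t)\Psi\,e^{-|Z|^2/2}$ in norm. Step 2 supplies uniform integrability, and $Ee^{-|Z|^2/2}=2^{-p/2}$. This proves (10). If the true state is special, then $N/\nu\to a_0e^{-|Z|^2/2}$ and $D_i/\varepsilon\to Jb_1$ for every $i$, and the same argument completes the proof of (a).

For $i\notin Q$ we have $h_i\to a_0/b_0$ in norm. This limit is bounded away from zero, so Fatou's lemma gives the first assertion in (11).

*Step 4: the second moment for $i\notin Q$.* We claim that only ordinary states with $k=-1$ and $i\in P$ matter. More precisely, the $L^2$ norms of $\varepsilon^{1/2}\sup_tA_{kP}$, summed over all the other states, tend to zero.

- By (16), the levels $k\ge1$ contribute $O(\varepsilon^{1/2})$.
- By (14) and (16), an ordinary state with $k\le-2$ contributes at most $C^{|k|}\varepsilon^{(|k|-1)/2}$.
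- The special state has $k\le-1$. It contributes at most $C^{|k|}\varepsilon^{(|k|-1)/2}\nu\gamma^{(p-2)/2}$, and $\nu\gamma^{(p-2)/2}\to0$.
- If $k\in\{-1,0\}$ and $i\notin P$, then $A_{kP}\le a_k/b_k\le C$.

There remain the states with $k=0$ and $i\in P$. For these, $i\notin Q$ and (13) give $D_i\ge c(e_{0Q}+\varepsilon e_{0P})$. Let $E_P$ denote expectation in state $(0,P)$. The likelihood ratio of $(0,Q)$ to $(0,P)$ is $e_{0Q}/e_{0P}$, so
$$\varepsilon E\sup_tA_{0P}^2\le CE_P\frac{\varepsilon e_{0P}e_{0Q}}{(e_{0Q}+\varepsilon e_{0P})^2}\le CE_P\frac{e_{0Q}}{e_{0Q}+\varepsilon e_{0P}}.$$
In state $(0,P)$ we can write $e_{0P}=e^{-|Z|^2/2}$ and $e_{0Q}\le e^{-\gamma^2Z_i^2/2}$ with $Z$ standard normal. The right side therefore tends to zero by bounded convergence. This proves the claim.

There are at most $p-1$ ordinary states with $k=-1$ and $i\in P$. For two distinct such states, $e_{-1,P}\,e_{-1,P'}\le e_{-1,\{i\}}$. Hence (12), (14) and (16) give, for the sum over these states,
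$$\varepsilon E\Big(\sum A_{-1,P}\Big)^2\le\frac{(1+t)^2\Psi(\Lambda t)^2}{J^2}\left\{(p-1)(2\alpha)^{-p/2}+O(\gamma^{-1})\right\}.$$
Since $(1+t)\Psi(\Lambda t)$ is bounded and $(p-1)/J=2/(p-2)$, the third assertion in (11) follows. The same bounds give $\varepsilon E\sup_th_i^2\le C$. By (15), $E\|h_i\|\le C\varepsilon^{-1/2}$, which implies the second assertion. ∎

## 5. The existence of proper Bayes minimax estimators in three and higher dimensions

We keep the normalization of Section 4 and apply Stein's identity [7],
$$E\{(X_i-\theta_i)\phi(X)\}=\operatorname{Var}X_i\;E\,\partial_i\phi(X),$$
to the estimator (9). The bounds just proved supply the required integrability. With $t=|x|^2$ and $\bar\psi_i(t)=E\psi_i(t,U)$, the risk of $\delta$ equals $p+\tau E_\theta\Delta(X)$, where
$$\Delta(x)=\sum_{i=1}^p\left\{\omega_{iQ}\,x_i^2\,E\psi_i^2-2\bar\psi_i-4x_i^2\bar\psi_i'\right\}.\tag{17}$$
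We show that for large $\gamma$ we have $\Delta(x)<0$, for all $x$ and all true states.

First let the true state be ordinary. The model and the prior are invariant under permutations of the coordinates. Hence the moments of $\psi_i$ depend on $i$ only through whether $i\in Q$. Fix $i\in Q$ and $j\notin Q$, and let $y=\sum_{l\notin Q}x_l^2$. For fixed $t$, (17) is an affine function of $y\in[0,t]$. Its values at $y=0$ and $y=t$ are
$$\Delta_0=\varepsilon^3tE\psi_i^2-4(t\bar\psi_i)'-2(p-2)\bar\psi_j,\tag{18}$$
$$\Delta_1=tE\psi_j^2-4\bar\psi_i-2(p-2)\bar\psi_j-4t\bar\psi_j'.\tag{19}$$
It suffices to show that both are negative.

By (10),
$$\varepsilon\bar\psi_i=K\Psi+\frac{o(1)}{1+t},\qquad\varepsilon(t\bar\psi_i)'=K(t\Psi)'+\frac{o(1)}{(1+t)^2}.\tag{20}$$
The second expression is positive for large $\gamma$, by Lemma 1. Using (10) and (11) for the other terms of (18), we get
$$\Delta_0\le\frac{C\varepsilon-2(p-2)c}{1+t}<0.$$

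In (19), the second assertion of (11) gives $\varepsilon t|\bar\psi_j'|\le C\varepsilon^{1/2}/(1+t)$. By the third assertion of (11), together with (20) and Lemma 1,
$$\varepsilon\Delta_1\le\frac{2K}{p-2}\,t\,\Psi(\Lambda t)^2-4K\Psi(t)+\frac{o(1)}{1+t}\le\frac{-4K(1-\vartheta)c+o(1)}{1+t}<0.$$

Now let the true state be special. All the $\psi_i$ have the same moments, and
$$\Delta=\varepsilon^3tE\psi_1^2-4(t\bar\psi_1)'-2(p-2)\bar\psi_1.$$
Here (20) holds with $\varepsilon/\nu$ in place of $\varepsilon$. Thus $(t\bar\psi_1)'>0$, and
$$\frac\varepsilon\nu\,\Delta\le\frac{C\varepsilon^2\nu-2(p-2)Kc+o(1)}{1+t}<0.$$
All these estimates are uniform in the true state. Hence, for all sufficiently large $\gamma$, the risk of $\delta$ is less than $p$ at every parameter point.

The prior probability of the special state does not depend on $\gamma$, and tends to one as $M\to\infty$. Also, the state is determined by the exponents $2k$ or $2k+1$ in the standard deviations of the $U_i$. Rounding $\log|U_i|/\log\gamma$ to the nearest integer recovers all these exponents with a probability that is the same in every state and tends to one as $\gamma\to\infty$.

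We choose first $M$ and then $\gamma$. Finally we multiply $X$ and $\theta$ by $(2T\Lambda)^{1/2}$, and $U$ by $\gamma$. The special state then becomes $(I,I)$, and every $\Sigma$ is at least $\varepsilon^3I$. We have proved the following theorem.

**THEOREM 2.** *Let $p\ge3$ and $\eta>0$. There is a countable set $\mathcal C$ of pairs of diagonal $p\times p$ matrices, containing $(I,I)$ and with the matrices $\Sigma$ bounded below by a positive multiple of $I$, and there is a proper prior on $R^p\times\mathcal C$, such that the following hold.*

(i) *The Bayes estimator of $\theta$ under the loss (1) has risk less than $p$ for every $\theta$ and every $(\Sigma,\Gamma)\in\mathcal C$. It is therefore minimax and admissible, and it dominates $X$.*

(ii) *The prior probability that $(\Sigma,\Gamma)=(I,I)$ exceeds $1-\eta$.*

(iii) *There is a function of $U$ which equals $(\Sigma,\Gamma)$ with probability greater than $1-\eta$ at every parameter point.*

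## 6. Remarks

By Theorems 1 and 2, some set $\mathcal C$ with $\Sigma$ bounded below admits a proper Bayes minimax estimator if and only if $p\ge3$. These are also the dimensions in which $X$ is inadmissible when the covariance is known. Thus the nonexistence theorem of [9] and [3] does not extend to partly known covariance structures in general, in either three or four dimensions.

The model can also be read as one of two repeated measurements. The vectors $X+U$ and $X-U$ are exchangeable normal observations with mean $\theta$, covariance $\Sigma+\Gamma$ and cross covariance $\Sigma-\Gamma$. Their average is $X$.

Theorem 2 is an existence theorem. We have made no attempt to obtain an appreciable reduction in risk, and (9) is not proposed for practical use. The proof depends on the growth of the variances from level to level, since for $p=3$ the conditions (5) force $\Lambda>3/2$. We have not decided whether a three dimensional example exists with the matrices $\Sigma$ bounded above as well as below. Nor have we decided whether one exists for independent, identically distributed observations.
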